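# Certified Multi-Output Regression via Randomized Batch Smoothing: A Square-Root Law for Approximate Weak ε-Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing with an $\alpha$-trimming filter certifies a regression model one output at a time, without knowing which interval the user will accept. We study the same guarantee for $t$ outputs jointly and for all compact convex accepted regions at once. A single prediction cannot then reach the radius known from classification, so the predictor must return a list. Suppose that each region may be enlarged by a discount between $1/\mathrm{poly}(t)$ and $200\%$. We prove that $\exp(O(\sqrt{t\log t}))$ predictions suffice for every model, and that $\exp(\Omega(\sqrt t))$ are necessary for some model. The list consists of averages of small batches of noisy evaluations. For integer outputs and regions of polynomial diameter, no discount is needed. In geometric terms, the exponent in Matoušek's 2002 lower bound for high-dimensional weak $\varepsilon$-nets is tight up to a factor $O(\sqrt{\log t})$ in both settings. The exponent for real outputs with no discount is left open.

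## 1 Introduction

Randomized Smoothing (RS) gives robustness certificates for models that can only be evaluated [8]. Miri Rekavandi, Farokhi, Ohrimenko and Rubinstein [17] carried it to regression with unbounded outputs by trimming and averaging noisy predictions. Their filter never looks at the accepted region: its output lies in every interval that contains enough of the samples. They certify each output separately and describe jointly examined outputs as the general case.

In that case one prediction is not enough. If the noisy output is uniform on the vertices of a simplex in $\mathbb R^t$, each facet has probability $t/(t+1)$, yet no point lies in all facets. We therefore ask how many predictions are needed so that every sufficiently probable convex region contains one of them.

Such a list is a weak $\varepsilon$-net. At a constant probability level, Matoušek [15] showed that $\exp(\Omega(\sqrt t))$ points can be necessary. The general upper bounds that we know of are at least exponential in $t$. The direct approach of approximating each region by a polytope also has exponential cost, even if regions may be slightly enlarged.

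In this paper, we show that the square root is the correct order, up to a logarithmic factor, when regions may be enlarged by an inverse-polynomial discount. This holds for every output distribution and every compact convex region, however thin. The same holds without a discount on integer grids of polynomial side. We also determine the dependence on the probability level, and hence on the certified radius, up to logarithmic terms. Trimming is the key step of the proof: after some of about $\sqrt t$ samples are discarded, the average of the others lies in a polytope with few vertices.

## 2 Preliminaries

The base regressor $f:\mathbb R^d\to\mathbb R^t$ is measurable and possibly randomized. We write $\mu_x$ for the law of $f(x+e)$ with $e\sim\mathcal N(0,\sigma^2I)$, and $\Phi$ for the standard Gaussian CDF. Logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences. The support function of a compact set $A$ is $h_A(u)=\max_{a\in A}\langle u,a\rangle$.

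A *region* is a nonempty compact convex set $K\subset\mathbb R^t$. Following the terminology of [18], we call an enlargement of it a *discount*:

$$K^\eta=K+\tfrac\eta2(K-K). \tag{1}$$

For a ball of any norm, this multiplies the radius by $1+\eta$. The set $K^\eta$ always stays in the affine hull of $K$.

Our main upper bounds cover two settings, each with a resolution parameter $\Gamma$.

- **Discounted setting.** The output law is arbitrary, all regions are admissible, $0<\eta\le2$, and $\Gamma=10t/\eta$.
- **Integer setting.** The output law is supported on $\mathbb Z^t$, regions of $\ell_\infty$-diameter at most $M\ge1$ are admissible, $\eta=0$, and $\Gamma=5tM$.

We put $\Lambda=\log\Gamma$ and note that $\Gamma\ge5t$. For $0<q<1$, a finite set is a *level-$q$ net* for a probability measure $\mu$ if it meets $K^\eta$ for every admissible $K$ with $\mu(K)\ge q$.

**Threat model.** The attacker knows the model and the algorithm, and replaces the clean input $x$ by $x'$. The defender evaluates $f$ at fresh noisy copies of $x'$. It knows neither $x$ nor the accepted region, which may be chosen after the predictions are seen.

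**Randomized smoothing.** The Neyman–Pearson bound of [8], used for regression in [17, 18], states that every Borel set $K$ satisfies

$$\mu_{x'}(K)\ge\Phi\big(\Phi^{-1}(\mu_x(K))-\|x'-x\|_2/\sigma\big). \tag{2}$$

**Ordinary nets.** We use two published facts.

- **(F1)** For a suitably measurable class of VC dimension $V\ge1$ and $0<\beta\le1$, an i.i.d. sample of size at least $\frac C\beta\big(V\log\frac2\beta+\log\frac2{1-P}\big)$ meets all members of measure at least $\beta$, with probability at least $P$ [7, 11]. We apply this only to half-spaces and polytopes.
- **(F2)** Open half-spaces in $\mathbb R^t$ have VC dimension $t+1$. Convex hulls of at most $v$ points have VC dimension $O(t^2v\log(2tv))$ [13].

## 3 Method

### 3.1 Certified Joint Regression

**Definition 1.** *(Uniform List Certificate). A possibly randomized map $G$ from inputs to finite subsets of $\mathbb R^t$ is certified at level $q$ with probability $P$ if, for each $x'$, the following event has probability at least $P$. The list $G(x')$ meets $K^\eta$ for every $x$ and every admissible $K$ such that*

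$$\|x'-x\|_2\le\sigma\big(\Phi^{-1}(p_A)-\Phi^{-1}(q)\big),\qquad p_A=\mu_x(K). \tag{3}$$

Level $q=1/2$ gives the classification radius $\sigma\Phi^{-1}(p_A)$. Lower levels give larger radii and also cover models with $p_A<1/2$.

Definition 1 asks for more than the certificate in [17], where the region is fixed before the noise is drawn. For one fixed region, a list of $\lceil q^{-1}\log\frac1{1-P}\rceil$ raw evaluations is enough. Our subject is the guarantee for all regions at once. For $t=1$ and $1-q<\alpha<1/2$, the $\alpha$-trimmed mean of a large sample gives this guarantee with one prediction, by uniform convergence of empirical distribution functions.

**Proposition 1.** *(On the Equivalence of Certificates and Nets). The event in Definition 1 occurs exactly when $G(x')$ is a level-$q$ net for $\mu_{x'}$.*

*Proof.* By (2), condition (3) implies $\mu_{x'}(K)\ge q$. Conversely, if $\mu_{x'}(K)\ge q$, then (3) holds with $x=x'$. □

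### 3.2 Batch Smoothing in Regression

Our smoothing function averages a small random number of evaluations and repeats this independently.

**Algorithm 1: Batch smoothing at $x'$.**

**Input:** $x'$, $\sigma$, largest batch size $m$, list size $N$, model $f$.
**Output:** A list $G(x')$ of $N$ predictions.

- For $k=1,\dots,N$, draw $j_k$ uniformly from $\{1,\dots,m\}$.
- Draw independent noises $e_{k,i}\sim\mathcal N(0,\sigma^2I)$ and set $\hat y_k=\frac1{j_k}\sum_{i=1}^{j_k}f(x'+e_{k,i})$.
- Return $\{\hat y_1,\dots,\hat y_N\}$.

For a probability measure $\mu$, let $\nu_m$ be the law of the average of $j$ independent draws from $\mu$, where $j$ is uniform on $\{1,\dots,m\}$. The following is our main result, with proof in Appendices A and B.

**Theorem 1.** *(Batch Averages Form a Net). In either setting, let $0<q,P<1$ and put*

$$m=\Big\lceil\sqrt{t\Lambda/\log(2/q)}\Big\rceil,\qquad W=\sqrt{t\Lambda\log(2/q)}+\log(2/q).$$

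*If $N\ge e^{CW}\log\frac2{1-P}$, then $N$ independent draws from $\nu_m$ form a level-$q$ net for $\mu$ with probability at least $P$.*

For constant $q$ and $P$, and with $1/\eta$ or $M$ polynomial in $t$, the list size is $\exp(O(\sqrt{t\log t}))$. It remains $e^{o(t)}$ whenever $\Lambda=o(t)$. No moment or range assumption on $\mu$ is used.

The square root comes from balancing two costs. A batch lies entirely in $K$ with probability at least $q^m$, which favors small batches. On the other hand, the sum of such a batch takes only $e^{O(t\Lambda)}$ distinguishable values, and this information is shared among $m$ samples. We use this to replace $K$ by a polytope with roughly $e^{O(t\Lambda/m)}$ vertices, which favors large batches.

When $q$ is close to one, shorter lists exist (proof in Appendix C).

**Theorem 2.** *(Nets at Every Level). In either setting, let $0<q<1$ and $L=\log(1/q)$. Every $\mu$ has a level-$q$ net whose size $N$ satisfies*

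$$\log N\le C\big(\sqrt{tL\Lambda}+L+\log 2t\big). \tag{4}$$

This is an existence result. For $q$ near one, its list is chosen using the whole law $\mu$ and is not the output of Algorithm 1. The next result matches it up to logarithmic terms (proof in Appendix D).

**Theorem 3.** *(Lower Bound for Every Predictor). Let $0<L=\log(1/q)\le t$. There is a probability measure $\mu$ on $\{0,1\}^t$ with the following property. For every $G\subset\mathbb R^t$ with*

$$|G|\le\frac{1-q}5\exp\Big(\frac{\sqrt{tL}}{40}\Big), \tag{5}$$

*some ball $K$ of some norm has $\mu(K)>q$, has $\ell_\infty$-diameter at most $2$, and satisfies $K^\eta\cap G=\emptyset$ for all $0\le\eta\le2$.*

Any finitely supported law equals $\mu_0$ for some deterministic $f$. Thus Theorem 3 applies to every predictor, including those with full access to the model. The additive term $L$ in (4) is also necessary, as the uniform law on $\lfloor1/q\rfloor$ points shows.

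For arbitrary real outputs with no discount, we prove only a weaker upper bound (proof in Appendix E).

**Proposition 2.** *(Real Outputs Without Discount). For every probability measure $\mu$ on $\mathbb R^t$ and $0<q<1$, some set of at most $(2t)^Cq^{-Ct}$ points meets every region of measure at least $q$.*

### 3.3 Certified Joint Regression Against $\ell_p$ Attack

We now return to the input space.

**Corollary 1.** *(Certification of Batch Smoothing). In either setting, Algorithm 1 with the parameters of Theorem 1 is certified at level $q$ with probability $P$. In particular, for $p\ge2$ and an admissible region with $\mu_x(K)\ge\underline{p_A}\ge q$, the certificate covers every perturbation with*

$$\|\delta\|_p\le\frac{\sigma}{d^{\frac12-\frac1p}}\big(\Phi^{-1}(\underline{p_A})-\Phi^{-1}(q)\big). \tag{6}$$

*Proof.* Combine Theorem 1, Proposition 1, and the inequality $\|\delta\|_2\le d^{1/2-1/p}\|\delta\|_p$. □

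**Corollary 2.** *(Trade-off Between List Size and Radius). In the discounted setting, let $q_N$ be the infimum of the levels at which every output law has a net of size at most $N$. For $(2t)^C\le N\le e^{t/80}$,*

$$\frac{c\log^2N}{t\log(10t/\eta)}\le\log\frac1{q_N}\le\frac{6400\log^2N}{t}. \tag{7}$$

*Proof.* For the first inequality, substitute $L=c\log^2N/(t\Lambda)$ in (4). For the second, take $L=6400\log^2N/t$, which lies in $[1/t,t]$. Then $1-q\ge1/(2t)$, so the right side of (5) is at least $N^2/(10t)\ge N$. Hence this level, and every lower one, is unattainable. □

By Proposition 1, $\sigma\Phi^{-1}(q_N)$ is the best deduction from the classification radius that lists of size $N$ can guarantee for all models and all values of $p_A$.

## 4 Examples

This section gives three analytical illustrations. No experiments were run.

**All Output Norms at Once.** In the discounted setting, apply Theorem 1 to norm balls. With probability at least $P$, the same list satisfies, for every norm, every target $y$ and every $\epsilon_y\ge0$,

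$$\mu\{z:\|z-y\|\le\epsilon_y\}\ge q\quad\Longrightarrow\quad\min_k\|\hat y_k-y\|\le(1+\eta)\epsilon_y .$$

Users can therefore decide how to weight and couple the outputs after prediction.

**Choice of the Batch Size.** Let $\mu$ be uniform on $\{-1,1\}^t$, let $q=P=1/2$ and $\eta\le2$, and suppose all batches have size $j$. The facet $\{z_1=1\}$ of the cube has measure $1/2$. An average reaches its affine hull with probability $2^{-j}$, so $N\ge2^{j-1}$ is necessary.

Now suppose $N\le\frac18e^{t/(64j)}$. For one average $\hat y$, the variables $j\hat y_i^2$ are independent and nonnegative, with mean one and second moment at most three. The lower-tail bound for such sums gives $\mathbb P\{\|\hat y\|_2^2<t/(2j)\}\le e^{-t/24}$. So with probability at least $7/8$, every listed point has squared length at least $t/(2j)$. Hoeffding's inequality then shows that

$$K=\{z\in[-1,1]^t:|\langle z,\hat y_k\rangle|\le\|\hat y_k\|_2^2/4\text{ for all }k\}$$

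has measure at least $3/4$, while $3K$ misses the list. Hence $N\ge\max\{2^{j-1},\frac18e^{t/(64j)}\}$ is necessary. Raw evaluations and batches of size $t$ both need exponentially long lists, and the bound is smallest for $j$ of order $\sqrt t$.

**Classical Weak Nets on Grids.** For a measure on $\{0,\dots,M\}^t$, any convex set can be replaced by the convex hull of its grid points. Theorem 2 therefore gives weak $\varepsilon$-nets in the usual exact sense. For fixed $\varepsilon$, their worst-case size on $\{0,1\}^t$ lies between $e^{\Omega(\sqrt t)}$ and $e^{O(\sqrt{t\log t})}$.

If $M\le\varepsilon^{-a}$ and $L=\log(1/\varepsilon)$, then $\sqrt{tL\Lambda}\le t\log5t+L+L\sqrt{at}$. The size is then at most $(5t)^{Ct}\varepsilon^{-C(1+\sqrt{at})}$. On grids of side polynomial in $1/\varepsilon$, the exponent of $1/\varepsilon$ is thus $O(\sqrt t)$.

## 5 Related Work

The closest studies in certified regression are [17, 18], from which we take accepted regions, discounts and the form of the radius. Later work uses variance and gradient information [20], or smooths separately within the cells of a partition of the output space [9]. These studies do not address one list that is valid for all convex regions.

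For weak $\varepsilon$-nets, the selection argument of [3] gives $t^{O(t)}\varepsilon^{-(t+1)}$ points. Rubin [19] reduced the exponent of $1/\varepsilon$ to below $t-1/2$ for fixed $t\ge4$. See [6] for recent lower bounds. Matoušek [15] proved the lower bound $\Omega(e^{\sqrt{t/2}})$ at $\varepsilon=1/50$. Theorem 3 covers all levels down to $e^{-t}$ and allows a discount. The closest upper bound is that of Adiprasito, Bárány, Mustafa and Terpai [1]. They use $r^r\varepsilon^{-r}$ points to come within Euclidean distance $O(r^{-1/2})$ times the diameter of the support. Their exponent is polynomial in the inverse tolerance. Ours depends on the square root of its logarithm, and the tolerance is relative to each region's own shape.

The balance between $m$ and $t/m$ is known from the study of low-rank matrices and disjoint sets [12, 14]. In particular, sharing a bounded amount of information among many samples is the idea behind a covering lemma of Hunter, Milojević, Sudakov and Tomon [12]. The sampling in Appendix C is in the spirit of Alon and Frankl [2], and the passage from fractional to ordinary piercing follows Alon and Kleitman [4]. Appendix D combines the sparse-set distribution for disjointness [5] with the strategy of [15], which removes extreme points individually and central points by a random choice. To our knowledge, the trimming lemma in Appendix A and the resulting subexponential nets are new.

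## 6 Conclusion

We determined, up to logarithmic factors in the exponent, how many predictions certify all compact convex regions of a multi-output regressor. The result needs either an inverse-polynomial discount, or integer outputs and regions of polynomial diameter. At constant levels, averages of small batches attain the bound. The lists are superpolynomial at such levels, and Theorem 3 shows that this is unavoidable.

Two questions remain. We do not know whether the factor $\sqrt\Lambda$ is needed. For arbitrary real outputs with no discount, our bounds at a constant level leave the exponent between $\sqrt t$ and $t$.

**Broader Impact.** These results clarify what can be promised when safety requirements are chosen after a prediction is made. A list certificate says that some entry is acceptable. It does not identify that entry without knowledge of the region.

## References

[1] Adiprasito, K., Bárány, I., Mustafa, N.H., Terpai, T.: Theorems of Carathéodory, Helly, and Tverberg without dimension. Discrete & Computational Geometry **64** (2020)

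[2] Alon, N., Frankl, P.: The maximum number of disjoint pairs in a family of subsets. Graphs and Combinatorics **1** (1985)

[3] Alon, N., Bárány, I., Füredi, Z., Kleitman, D.J.: Point selections and weak ε-nets for convex hulls. Combinatorics, Probability and Computing **1** (1992)

[4] Alon, N., Kleitman, D.J.: Piercing convex sets and the Hadwiger–Debrunner (p,q)-problem. Advances in Mathematics **96** (1992)

[5] Babai, L., Frankl, P., Simon, J.: Complexity classes in communication complexity theory. In: FOCS (1986)

[6] Bhore, S., Browne, R., Zheng, D.W.: Strong lower bounds for weak epsilon-nets. arXiv:2610.40982 (2026)

[7] Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Learnability and the Vapnik–Chervonenkis dimension. Journal of the ACM **36** (1989)

[8] Cohen, J., Rosenfeld, E., Kolter, Z.: Certified adversarial robustness via randomized smoothing. In: ICML (2019)

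[9] Figueiredo, E., Mathiesen, F., Schumann, J., Kober, J., Zgonnikov, A., Laurenti, L.: Clustered randomized smoothing for stochastic prediction functions. arXiv:2608.12037 (2026)

[10] Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association **58** (1963)

[11] Haussler, D., Welzl, E.: ε-nets and simplex range queries. Discrete & Computational Geometry **2** (1987)

[12] Hunter, Z., Milojević, A., Sudakov, B., Tomon, I.: Disjoint pairs in set systems and combinatorics of low rank matrices. arXiv preprint (2024)

[13] Kupavskii, A.: The VC-dimension of k-vertex d-polytopes. Combinatorica **40** (2020)

[14] Lovett, S.: Communication is bounded by root of rank. Journal of the ACM **63** (2016)

[15] Matoušek, J.: A lower bound for weak ε-nets in high dimension. Discrete & Computational Geometry **28** (2002)

[16] Matoušek, J.: Lectures on Discrete Geometry. Springer (2002)

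[17] Miri Rekavandi, A., Farokhi, F., Ohrimenko, O., Rubinstein, B.I.P.: Certified adversarial robustness via randomized α-smoothing for regression models. In: NeurIPS (2024)

[18] Miri Rekavandi, A., Ohrimenko, O., Rubinstein, B.I.P.: RS-Reg: Probabilistic and robust certified regression through randomized smoothing. arXiv:2405.08892 (2024)

[19] Rubin, N.: Stronger bounds for weak epsilon-nets in higher dimensions. In: STOC (2021)

[20] Zhang, J., Frank, N.: Higher-order certified robustness for regression. In: ICML (2026), arXiv:2607.05536

## A Trimming a Batch into a Polytope

**Lemma 1.** *(Trimming Lemma). Let $Y_1,\dots,Y_m$ be independent with law $\rho$. Suppose that $\sum_iY_i\in Z+E$ almost surely, where $Z$ is finite and $E=-E$ is compact and convex. Let $T$ be defined by finitely many inequalities $\langle u_l,z\rangle\le a_l$, and suppose that each set*

$$H_l=\{y:\langle u_l,y\rangle>a_l-2h_E(u_l)\}$$

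*has $\rho(H_l)\le\theta$. Then, with probability at least $1-|Z|(m\theta)^m$, the average of some nonempty subcollection of the samples lies in $T$.*

*Proof.* For $z\in\mathbb R^t$, put $H(z)=H_l$, where $l$ is the first index with $\langle u_l,z\rangle>a_l-h_E(u_l)$. Put $H(z)=\emptyset$ if there is no such index. This choice is measurable, and $\rho(H(z))\le\theta$. We claim that

$$y\notin T\ \text{ and }\ y-z\in E\quad\Longrightarrow\quad y\in H(z). \tag{8}$$

Indeed, an inequality violated by $y$ shows that an index exists for $z$. For the first such index, $\langle u_l,y\rangle\ge\langle u_l,z\rangle-h_E(u_l)>a_l-2h_E(u_l)$.

Suppose no nonempty subcollection has its average in $T$. Choose $\zeta\in Z$ with $\sum_iY_i-\zeta\in E$. We trim the samples one at a time. After removing $Y_{\pi(1)},\dots,Y_{\pi(j)}$, where $0\le j<m$, let $y_j$ be the average of the remaining samples and put

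$$z_j=\frac{\zeta-Y_{\pi(1)}-\dots-Y_{\pi(j)}}{m-j}.$$

Then $y_j-z_j\in E/(m-j)\subset E$, so (8) gives $y_j\in H(z_j)$. A half-space that contains an average contains one of the averaged points. We remove such a point next. This produces a permutation $\pi$ with

$$Y_{\pi(j+1)}\in H(z_j),\qquad j=0,\dots,m-1. \tag{9}$$

Now fix $\zeta$ and $\pi$. The point $z_j$ depends only on $Y_{\pi(1)},\dots,Y_{\pi(j)}$. By successive conditioning, (9) has probability at most $\theta^m$. A union bound over the $|Z|\,m!$ pairs $(\zeta,\pi)$ completes the proof. □

**Lemma 2.** *(Replacing Regions by Polytopes). In either setting, fix $\mu$ and $m\ge1$, and put*

$$\theta=\frac1{2m(m\Gamma)^{t/m}}. \tag{10}$$

*To every admissible $K$ with $\mu(K)>0$ one can assign a polytope $T(K)\subset K^\eta$ with at most $v=Ct^2\theta^{-1}\log(4/\theta)$ vertices, such that the following holds. If $K_1,\dots,K_h$ are such regions and $K'=\bigcap_iK_i$ satisfies $\mu(K')\ge\frac12\max_i\mu(K_i)$, then*

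$$\nu_m\Big(\bigcap_{i=1}^hT(K_i)\Big)\ge\Big(\frac{\mu(K')}4\Big)^m. \tag{11}$$

*Proof.* **Construction.** By (F1) and (F2), there is a set $S(K)\subset K$ of at most $Ct\theta^{-1}\log(4/\theta)$ points that meets every open half-space $H$ with $\mu(H\mid K)\ge\theta/2$.

Let $\Delta(K)=\frac12(K-K)$, and let $r\le t$ be its dimension. Choose $b_1,\dots,b_r\in\Delta(K)$ spanning a parallelepiped of largest $r$-dimensional volume. By Cramer's rule, every point of $\Delta(K)$ has coordinates in $[-1,1]$ in this basis. Put $X(K)=\mathrm{conv}\{\pm b_1,\dots,\pm b_r\}$, or $X(K)=\{0\}$ if $r=0$. Then

$$X(K)\subset\Delta(K)\subset tX(K). \tag{12}$$

Define $T(K)=\mathrm{conv}\,S(K)+\eta X(K)$. It lies in $K^\eta$ and has at most $2t|S(K)|$ vertices.

**Counting the sums.** Let $\rho=\mu(\cdot\mid K')$ and $E=\frac\eta{2t}\Delta(K')$. In the discounted setting, a sum of $m$ points of $K'$ lies in a fixed translate of $2m\Delta(K')=(4mt/\eta)E$. The volume bound for a maximal separated set covers this body by at most

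$$(1+8mt/\eta)^t\le(m\Gamma)^t$$

translates of $E$. In the integer setting, $E=\{0\}$ and the sum takes at most $(mM+1)^t\le(m\Gamma)^t$ values. In both settings, we can take $|Z|\le(m\Gamma)^t$ in Lemma 1.

**Bounding the half-spaces.** Write each $T(K_i)$ as the solution set of finitely many inequalities

$$\langle u,z\rangle\le h_{S(K_i)}(u)+\eta h_{X(K_i)}(u).$$

This is possible even if the polytope is not full-dimensional. Together, these inequalities define $T=\bigcap_iT(K_i)$.

Since $K'\subset K_i$, (12) gives $2E\subset\eta X(K_i)$. The set $H_l$ of Lemma 1 for such an inequality is therefore contained in the open half-space $\{\langle u,y\rangle>h_{S(K_i)}(u)\}$, which misses $S(K_i)$. Hence

$$\rho(H_l)\le\frac\theta2\cdot\frac{\mu(K_i)}{\mu(K')}\le\theta .$$

**Conclusion.** By (10), $|Z|(m\theta)^m\le2^{-m}\le1/2$. By Lemma 1, with probability at least $1/2$, one of the fewer than $2^m$ nonempty subcollections has its average in $T$. So for some $j\le m$, the average of $j$ independent draws from $\rho$ lies in $T$ with probability at least $2^{-m-1}$.

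Under $\nu_m$, this batch size has probability $1/m$. All $j$ draws fall in $K'$ with probability at least $\mu(K')^m$, and conditionally they are independent with law $\rho$. Since $2m\le2^m$,

$$\nu_m(T)\ge\frac{\mu(K')^m}{m\,2^{m+1}}\ge\Big(\frac{\mu(K')}4\Big)^m. \qquad\square$$

## B Proof That Batch Averages Form a Net

**Theorem 1.** *With $m$ and $W$ as stated, $N\ge e^{CW}\log\frac2{1-P}$ draws from $\nu_m$ form a level-$q$ net with probability at least $P$.*

*Proof.* Apply Lemma 2 with $h=1$. Every admissible $K$ with $\mu(K)\ge q$ has

$$\nu_m(T(K))\ge\beta:=(q/4)^m.$$

The definition of $m$ gives $m\log(2/q)\le W$ and $t\Lambda/m\le W$. Since $\Gamma\ge5t$, we also have $m\le\Gamma$ and $W\ge\sqrt t$. Therefore

$$\log\frac1\beta\le2W,\qquad\log\frac1\theta\le\log(2m)+\frac{2t\Lambda}m\le4W .$$

Thus all the polytopes $T(K)$ have at most $e^{CW}$ vertices. By (F2), they belong to one class of VC dimension at most $e^{CW}$. By (F1), with probability at least $P$, the sample meets every member of this class with $\nu_m$-measure at least $\beta$. On that event it meets every $T(K)$, and hence every $K^\eta$. □

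## C Nets at Every Level

**Lemma 3.** *(From Fractional to Ordinary Piercing). Let $\mathcal T$ be a family of polytopes in $\mathbb R^t$, each with at most $v$ vertices. Suppose that, for every finitely supported distribution on $\mathcal T$, some point lies in the random polytope with probability at least $\beta>0$. Then some set of at most $(2tv/\beta)^C$ points meets all members of $\mathcal T$.*

*Proof.* First let $\mathcal T$ be finite. Points have finitely many membership patterns, so the minimax theorem gives a finitely supported probability measure that assigns mass at least $\beta$ to every member. Facts (F1) and (F2) then give a piercing set of the stated size $N$.

For general $\mathcal T$, consider the compact space $(\mathbb R^t\cup\{\infty\})^N$. For each polytope, the $N$-tuples that meet it form a closed subset. These subsets have the finite intersection property, so they have a common element. □

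**Theorem 2.** *In either setting, every $\mu$ has a level-$q$ net with $\log N\le C(\sqrt{tL\Lambda}+L+\log2t)$.*

*Proof.* If $q\le3/4$, then $\log(2/q)\le4L$, and Theorem 1 with $P=1/2$ applies. If $q>t/(t+1)$, any $t+1$ regions of measure at least $q$ intersect, and Helly's theorem gives a net of one point.

In the remaining case, put

$$h=\Big\lfloor\frac1{2(1-q)}\Big\rfloor,\qquad U=\sqrt{t\Lambda/h},\qquad m=\lceil hU\rceil .$$

Then $2\le h\le t$ and $1/h\le4(1-q)\le4L$. It follows that $1\le U\le2\sqrt{tL\Lambda}$ and $m\le2hU\le\Gamma^2$.

Use the polytopes of Lemma 2 for this $m$. Any $h$ admissible regions of measure at least $q$ have an intersection of measure at least $1/2$, so (11) applies to them.

Let $K_1,\dots,K_h$ be independent draws from a finitely supported distribution on these regions, and put $g(y)=\mathbb P\{y\in T(K_1)\}$. Then

$$\int g(y)^h\,d\nu_m(y)=\mathbb E\,\nu_m\Big(\bigcap_iT(K_i)\Big)\ge8^{-m}.$$

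Some $y$ therefore has $g(y)\ge8^{-m/h}\ge8^{-2U}$. Moreover,

$$\log\frac1\theta\le\log(2m)+\frac{3t\Lambda}m\le\log(4tU)+3U .$$

Lemma 3 with $\beta=8^{-2U}$ gives a net with $\log N\le C(U+\log2t)$, which proves (4). □

## D Proof of the Lower Bound

**Theorem 3.** *For $0<L\le t$, there is a law on $\{0,1\}^t$ such that every list satisfying (5) misses the threefold enlargement of a norm ball with measure greater than $q$ and $\ell_\infty$-diameter at most $2$.*

*Proof.* Let $w=\lfloor\sqrt{tL}/4\rfloor\le t/4$, and let $\mu$ be uniform on the vectors in $\{0,1\}^t$ with exactly $w$ ones. The claim is trivial for an empty list. Otherwise, (5) gives

$$1\le|G|<\frac{1-q}4e^{w/10}, \tag{13}$$

so $w\ge1$. Call $y\in G$ *dense* if it has more than $t/10$ nonzero coordinates, and *sparse* otherwise.

A uniformly random set of $w$ coordinates misses the support of a given dense point with probability at most $0.9^w\le e^{-w/10}$. By (13), some set $J$ of $w$ coordinates meets the support of every dense point. Fix such a $J$.

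Let $Y\sim\mu$, and let $\mathcal E$ be the event that $Y$ vanishes on $J$. Using $1-a\ge e^{-2a}$ for $0\le a\le1/2$,

$$\mathbb P(\mathcal E)\ge\Big(1-\frac w{t-w}\Big)^w\ge e^{-8w^2/(3t)}\ge q^{1/6}. \tag{14}$$

Let $z^*=\mathbb E[Y\mid\mathcal E]$. Its coordinates are $0$ on $J$ and $w/(t-w)$ elsewhere. Write $\ell_A(z)=\sum_{i\in A}z_i$, and let $\mathcal A$ be the family of supports of the sparse points. For $R>0$, define the norm

$$\|z\|=\max\Big\{\|z\|_\infty,\ \ \frac4w\max_{A\in\mathcal A}|\ell_A(z)|,\ \ R\Big|\sum_iz_i\Big|,\ \ R\max_{i\in J}|z_i|\Big\},$$

omitting the second term if $\mathcal A$ is empty. Put $K=\{z:\|z-z^*\|\le1\}$. Its $\ell_\infty$-diameter is at most $2$.

On $\mathcal E$, the first term is at most one at $Y-z^*$, and the last two terms vanish. Hoeffding's inequality for sampling without replacement [10] gives, for each $A$,

$$\mathbb P\{|\ell_A(Y-z^*)|>w/4\mid\mathcal E\}\le2e^{-w/8}.$$

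By (13) and (14), for every $R$,

$$\mu(K)\ge q^{1/6}\Big(1-\frac{1-q}2\Big)\ge q^{1/6}q^{1/2}>q .$$

It remains to show that $\|y-z^*\|>3$ for each $y\in G$. If $y$ is dense, or if its coordinates do not sum to $w$, this holds once $R$ is large. One value of $R$ serves all such points, since $G$ is finite. Otherwise, the support $A$ of $y$ belongs to $\mathcal A$, and

$$\ell_A(y-z^*)\ge w-\frac t{10}\cdot\frac w{t-w}\ge\frac{13w}{15}>\frac{3w}4 .$$

This again gives $\|y-z^*\|>3$. □

## E Real Outputs Without Discount

**Proposition 2.** *At most $(2t)^Cq^{-Ct}$ points suffice to meet every region of $\mu$-measure at least $q$.*

*Proof.* Put $\beta=q^{t+1}/(2(t+1))$. For each such region $K$, use (F1) to choose $S(K)\subset K$, of size at most $Ct\beta^{-1}\log(2/\beta)$, that meets every open half-space $H$ with $\mu(H\mid K)\ge\beta$. Let $T(K)=\mathrm{conv}\,S(K)$.

Draw $K_0,\dots,K_t$ independently from a finitely supported distribution on these regions, and let $K'=\bigcap_iK_i$. Jensen's inequality gives

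$$\mathbb E\,\mu(K')=\int\mathbb P\{y\in K_0\}^{t+1}d\mu(y)\ge q^{t+1}.$$

Thus $\mu(K')\ge q^{t+1}/2$ with probability at least $q^{t+1}/2$. On this event, the centerpoint theorem gives a point $z$ such that every half-space $H$ containing $z$ has $\mu(H\cap K')\ge\mu(K')/(t+1)\ge\beta$. No open half-space can then separate $z$ from any $S(K_i)$, so $z\in\bigcap_iT(K_i)$.

When $t+1$ compact convex sets in $\mathbb R^t$ intersect, the lexicographic minimum of their intersection is also that of the intersection of some $t$ of them [16, Section 8.1]. By symmetry, with probability at least $\beta$, the lexicographic minimum of $T(K_1)\cap\dots\cap T(K_t)$ exists and lies in $T(K_0)$. Fixing a suitable choice of $K_1,\dots,K_t$ gives a point that lies in $T(K_0)$ with probability at least $\beta$. Lemma 3 completes the proof. □
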